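# Where Reduction Stops: Quasi-Polynomially One-Way Injections Separate Joint Sparse Recovery from Single-Vector Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of jointly $K$-sparse vectors of rank $r$ is determined by its measurements when the sensing matrix has Kruskal rank at least $2K-r+1$. Mishali and Eldar reduced the recovery of such a set to that of a single vector, but only for Kruskal rank at least $2K$. We show that no efficient reduction valid for all matrices can improve the factor 2. We assume that some one-to-one circuits cannot be inverted, in the worst case, by circuits of quasi-polynomial size. This holds if factoring is that hard.

For every $\kappa\in(1/2,1)$ we give a randomized construction of full-spark $m\times n$ matrices, with $n/m$ a constant sufficiently close to one. On these matrices every $m/2$-sparse vector is recovered in polynomial time. Under the assumption, joint recovery is intractable throughout the part of the uniqueness range where $K\ge\kappa m$ and $r\le K-\epsilon m$, for any fixed $\epsilon>0$. The same holds for every constant $n/m>1$ if $\kappa$ is close enough to one. The matrix is fixed in advance, and the decoder may depend on it arbitrarily.

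Under the same assumption we obtain fixed full-spark matrices on which recovery is intractable already at $K\le\epsilon m$, both for one vector and for rank at least $K^{1-\epsilon}$ with rows in general position. Finally, we prove that the assumption is necessary for these conclusions. All results concern exact, noiseless measurements and worst-case signals.

## I. Introduction

Sparse signals can be identified from few linear measurements. In the single measurement vector (SMV) model, a $K$-sparse vector $x$ is determined by $y=Ax$ if the Kruskal rank $\sigma(A)$ is at least $2K$ [2]. In the multiple measurement vector (MMV) model one observes $Y=AX$, where $X$ has at most $K$ non-zero rows. If $X$ has rank $r$, then the weaker condition

$$\sigma(A)\ge 2K-r+1 \tag{1}$$

suffices [3], [4], and this condition is sharp [5]. Joint sparsity can thus save almost half of the measurements.

Mishali and Eldar [1] extended (1) to infinite vector sets and proposed a general route to recovery. An infinite set is first reduced to an MMV system. Its columns are then merged at random into one vector, which is passed to an SMV method. Their ReMBo algorithm repeats the merging to raise the recovery rate. The first step is valid under (1), but the second requires $\sigma(A)\ge 2K$ [1, Theorem 3]. The guarantee therefore gives up exactly the saving that joint sparsity offers. This paper asks whether a better reduction could keep it:

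*If single vectors can be recovered efficiently from $A$ up to their uniqueness bound, can jointly sparse sets be recovered efficiently up to theirs?*

There is evidence in favor. When $r=K$, the MUSIC algorithm attains (1) for every matrix [5], [6]. Reed–Solomon codes, the finite-field counterpart of Vandermonde sensing, can be decoded efficiently up to both bounds [7]. For $r<K$, subspace and greedy methods benefit from the rank under restricted isometry or randomness assumptions [8]–[10]. The limitations found in [5], [11] concern particular algorithms.

Our main contribution is a negative answer, under the assumption that one-to-one circuits cannot always be inverted in quasi-polynomial size. Fix $\nu>1$ and $\kappa\in(1/2,1)$ with

$$(1-\kappa)(\nu-1+\kappa)<1/4. \tag{2}$$

We construct full-spark $m\times\nu m$ matrices with a polynomial-time SMV decoder for all $K\le m/2$. On the same matrices, MMV recovery under (1) is intractable whenever $K\ge\kappa m$ and $r\le K-\epsilon m$. Every $\kappa>1/2$ satisfies (2) for some $\nu>1$, and every $\nu$ satisfies it for some $\kappa<1$. Thus, up to arbitrarily small linear margins, an optimal SMV decoder guarantees efficient joint recovery only where the reduction of [1] or MUSIC already provides it.

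Our second contribution treats sparsity far below the uniqueness bound. Under the same assumption, there are fixed full-spark matrices with no efficient decoder at $K\le\epsilon m$. This holds for single vectors, and also for signals of rank at least $K^{1-\epsilon}$ whose non-zero rows are in general position. Our last result is a converse: if the assumption fails, then every matrix has a decoder of quasi-polynomial size throughout (1).

The classical NP-hardness of sparse recovery [12] does not address these questions, since it carries no Kruskal rank promise and encodes the hard instance in the matrix. Bruck and Naor [13] proved hardness for fixed codes, but without a unique-decoding promise. Dumer, Micciancio and Sudan [14] proved hardness at every fraction of the minimum distance above one half. The closest result is due to Kudria and Luo [15]. They show that decoding below half the distance, for codes over a fixed finite field given as input, is equivalent to satisfiability of circuits with at most one solution. Here the field is real, the matrix is fixed and has full spark, and in the main theorem it must also be easy to decode for single vectors. We know of no earlier separation of this kind.

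Several of our tools come from that literature. The conversion of rank into Hamming weight follows Austrin and Khot [16]. Its real version, based on null spaces of random sign matrices, is due to Bhattiprolu, Guruswami, Lee and Ren [17]. The analysis of low-rank moment functionals is a flat extension argument [18], and such functionals are used for hardness in [19]. The real gadget of [17] does not give each assignment a unique encoding. That would be fatal here, because two sparse encodings with the same measurements destroy the Kruskal rank. Our new ingredients are a layered real encoding with exactly one word per input, and a way to hide any code with the resulting properties inside a decodable Vandermonde matrix.

The paper is organized as follows. Section II fixes the model. Section III embeds a circuit in a real subspace. The separation is proved in Section IV, and the range $K\le\epsilon m$ is treated in Section V. Section VI proves the converse.

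## II. Recovery Model

### A. Signals and Uniqueness

We write $I(x)$ for the support of a vector and $I(X)$ for the set of non-zero rows of a matrix. The support of a subspace is the union of the supports of its vectors. The columns of $A$ indexed by $J$ form the matrix $A_J$. Logarithms are to base 2.

The Kruskal rank $\sigma(A)$ is the largest $q$ for which any $q$ columns of $A$ are independent. An $m\times n$ matrix with $m<n$ has *full spark* if $\sigma(A)=m$. The rows of a rank-$r$ signal are *in general position* if any $r$ of its non-zero rows are independent.

**Definition 1.** A *task* is a tuple $(A,K,r,b)$, where $A$ is a rational matrix, $1\le r\le K$, and (1) holds. Its *signals* are the $n\times r$ matrices $X$ of rank $r$ with $|I(X)|\le K$ and rational entries of at most $b$ bits. Its *size* is $b$ plus the bit length of $A$.

Since $K\le\sigma(A)$, every signal satisfies $\operatorname{rank}(AX)=r$. By [1, Proposition 1], $AX$ then determines $X$. Infinite vector sets need no separate treatment, because they reduce to this model through a basis of the measurement span [1, Theorem 2].

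### B. Decoders and One-Way Functions

A *decoder* for a task is a Boolean circuit that maps $AX$ to $X$ for every signal $X$. It may depend on $A$ in any way, as is appropriate for a sensing device that is designed once and used many times.

A quantity is *quasi-polynomial* in $s\ge4$ if it is at most $2^{(\log s)^c}$ for a constant $c$. Such bounds are closed under composition. A set of tasks is *tractable* if its tasks have decoders of size quasi-polynomial in the task size, with a common $c$.

Circuits consist of NAND gates, and their *wires* are the inputs and the gate outputs. An *inverter* of a one-to-one circuit $f$ is a circuit that maps $f(z)$ to $z$ for every $z$.

**Assumption OW.** There is no constant $c$ such that every one-to-one circuit with $w\ge4$ wires has an inverter of size at most $2^{(\log w)^c}$.

This is a non-uniform, quasi-polynomial version of the existence of worst-case one-way functions, which in the uniform polynomial setting is equivalent to $\mathrm P\ne\mathrm{UP}$ [20]. It holds unless all products of two primes can be factored by circuits of quasi-polynomial size. To see this, map $(a,a')$ to $(1,aa')$ if $a\le a'$ are primes, and to $(0,a,a')$ otherwise.

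**Definition 2.** A one-to-one circuit $f$ with $w$ wires *embeds* in a task if a circuit of size $2^{O(\log^5w)}$ computes $z$ from $f(z)$, for every $z$, using at most one query. The query is $AX$ for a signal $X$ of the task, and the answer is $X$.

Implied constants may depend on the fixed parameters of a statement, but not on $f$. Suppose that every $f$ embeds in a task of size $2^{O(\log^5w)}$ from a given set. Then that set is intractable under Assumption OW.

We often need to make at most $2^N$ non-zero polynomials, each of degree at most $N$, non-zero simultaneously. Independent uniform integers from $\{1,\dots,100N2^N\}$ do so with probability at least $0.99$ [21]. We call this a *generic choice*. It uses $O(N)$ bits per variable.

**Table I.** Recovery under (1) on the matrices of Theorem 1.

| Range | Status | Source |
|---|---|---|
| $K\le m/2$, any rank | polynomial time | Proposition 2 and [1] |
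| $r=K<m$ | polynomial time | MUSIC [5], [6] |
| $K\ge\kappa m$ and $r\le K-\epsilon m$ | intractable under Assumption OW | Theorem 1 |

## III. Embedding a Circuit in a Real Subspace

### A. Objective

A $u$-dimensional subspace of $\mathbb R^p$ is *maximum distance separable* (MDS) if its projection onto any $u$ coordinates is a bijection. Both hardness theorems rest on the following statement.

**Proposition 1.** *Fix an integer $k\ge2$, and let $f$ be a one-to-one circuit with $w\ge4$ wires. There is a number $D$ with $w\le D\le2^{O(\log^5w)}$ such that the following holds for every integer $u\ge40D$ and $p=ku$. With probability at least $0.97$, a randomized algorithm running in time $p^{O(1)}$ produces a rational $u$-dimensional MDS subspace $\mathcal C\subset\mathbb R^p$ and a map $z\mapsto s(z)\in\mathbb Z^p$ such that, for every $z$:*

1. *$s(z)$ is $u$-sparse and is computable in time $p^{O(1)}$;*
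2. *a vector $v\in s(z)+\mathcal C$ is computable from $f(z)$ in time $p^{O(1)}$;*
3. *$z$ is computable from $f(z)$ and $s(z)$ in time $p^{O(1)}$.*

The proof has three stages. We first encode each input as a sparse binary word, such that the words are exactly the solutions of a quadratic system. We then linearize this system and show that every non-zero solution invisible at the outputs has a large support. Finally, we sample coordinates to obtain $\mathcal C$.

### B. A Layered Encoding

Add wires fixed at zero so that $w=2^d$, and set

$$\gamma=14k^2,\qquad L=64\gamma d^2,\qquad \Sigma=\{0,1,\dots,w\}^L.$$

There are layers $\ell=0,\dots,d$, and layer $\ell$ has $w_\ell=w/2^\ell$ *blocks*. Each block has one *cell* for every symbol of $\Sigma$. Cell $i$ carries a real variable $\xi_i$, and $\xi^\ell$ denotes the variables of layer $\ell$. A block *holds* a symbol if the variable of that symbol is 1 and its other variables are 0.

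For $\ell<d$, let $H_\ell$ be an $Lw_{\ell+1}\times w_\ell|\Sigma|$ matrix with independent uniform entries from $\{0,1\}$. Consider the homogeneous linear equations

$$H_\ell\,\xi^\ell=\Big(\sum_{\alpha\in\Sigma}\xi^{\ell+1}_{a,\alpha}\,\alpha\Big)_{a=1}^{w_{\ell+1}},\qquad 0\le\ell<d. \tag{3}$$

If each block of layer $\ell$ holds a symbol, then the entries on the left lie in $\{0,\dots,w\}$. Hence exactly one choice of symbols in layer $\ell+1$ satisfies (3). Each layer stores a hash of the previous one, in a recursion similar to that of Spielman's codes [22].

Given $z$, let block $a$ of layer 0 hold $(\zeta_a,0,\dots,0)$, where $\zeta_a$ is the value of wire $a$. Fill the other layers by (3), and call the resulting binary word $c(z)$. We identify $\zeta_a$ with the variable of the symbol $(1,0,\dots,0)$ in that block.

Let $\mathcal Q$ be the set of polynomials, of degree at most two, that express the following conditions:

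- $\xi_i^2=\xi_i$ for every cell, and the variables of each block sum to one;
- in layer 0, the variables of all symbols other than $(0,0,\dots,0)$ and $(1,0,\dots,0)$ vanish;
- $\zeta_{a''}=1-\zeta_a\zeta_{a'}$ for each gate with inputs $a,a'$ and output $a''$, and the added wires vanish;
- the equations (3).

The common real zeros of $\mathcal Q$ are precisely the words $c(z)$.

Give each cell $i$ of layer $\ell$ the *weight* $\omega_i=2^\ell$. The weight of a set of cells is the sum of their weights. The support of every $c(z)$ has weight

$$W=(d+1)w.$$

**Lemma 1.** *With probability at least $0.999$, for all $\ell<d$ and $1\le j\le L$, every $j$-dimensional subspace of $\ker H_\ell$ has more than $jw_\ell/(32d)$ cells in its support.*

*Proof.* Fix $\ell$ and $j$. Let $h=Lw_\ell/2$ be the number of rows, and let $t=\lfloor jw_\ell/(32d)\rfloor\le h/2$. If the claim fails, then some $t$ columns have rank at most $t-j$. At least $j$ of these columns lie in the span of their predecessors among the $t$.

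A subspace of dimension at most $t$ projects injectively onto some $t$ coordinates, so it contains at most $2^t$ binary vectors [23]. Given its predecessors, a column therefore lies in their span with probability at most $2^{t-h}\le2^{-h/2}$.

There are at most $(w|\Sigma|)^t$ choices for the $t$ columns, and at most $2^t$ for the $j$ dependent ones. Since $2w|\Sigma|\le2^{(d+1)(L+1)}\le2^{4dL}$ and $w_\ell\ge2$, the failure probability is at most

$$2^{4dLt-jh/2}\le2^{-jLw_\ell/8}\le2^{-jL/4}.$$

The sum over $j$ and $\ell$ is at most $2d\,2^{-L/4}<0.001$. ∎

From now on, assume that the conclusion of Lemma 1 holds.

**Lemma 2.** *If a subspace $\mathcal R$ of solutions of (3) has dimension at least $L$, then its support has weight at least $\gamma W$.*

*Proof.* We may assume $\dim\mathcal R=L$. Let $\mathcal R_\ell$ consist of the vectors of $\mathcal R$ that vanish on all layers after $\ell$, so that $\mathcal R_{-1}=\{0\}$ and $\mathcal R_d=\mathcal R$. The restriction of $\mathcal R_\ell$ to layer $\ell$ has dimension $j_\ell=\dim\mathcal R_\ell-\dim\mathcal R_{\ell-1}$, and $\sum_\ell j_\ell=L$.

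For $\ell<d$, this restriction lies in $\ker H_\ell$ by (3). By Lemma 1, its support has at least $j_\ell w_\ell/(32d)$ cells. The same bound is trivial for $\ell=d$, where $w_d=1$. The total weight is thus at least

$$\sum_{\ell=0}^d2^\ell\,\frac{j_\ell w_\ell}{32d}=\frac{Lw}{32d}=2\gamma dw\ge\gamma W.\qquad∎$$

### C. Linearization

Let $\mathcal P_j$ be the space of real polynomials in $\xi$ of degree at most $j$, and set $D=\dim\mathcal P_{L+1}$. The number of cells is between $w$ and $2^{O(d^3)}$, so $w\le D\le2^{O(d^5)}$.

Let $\mathcal M$ be the space of linear functionals $\mu$ on $\mathcal P_{L+1}$ such that

$$\mu(QG)=0\quad\text{for all }Q\in\mathcal Q\text{ and all }G\text{ with }\deg Q+\deg G\le L+1. \tag{4}$$

It contains the evaluation functionals $\mu_z(F)=F(c(z))$. Let $\mathcal M_0\subset\mathcal M$ consist of the functionals that vanish on every polynomial of degree at most $L$ in the output wires of $f$, including the constants.

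Call a cell $i$ *active* for $\mu$ if $\mu(\xi_iG)\ne0$ for some $G\in\mathcal P_L$. The active cells of $\mu_z$ have weight $W$. The next lemma shows that non-zero elements of $\mathcal M_0$ are much heavier.

**Lemma 3.** *The active cells of any non-zero $\mu\in\mathcal M_0$ have weight at least $\gamma W$.*

*Proof.* Suppose otherwise. The subspace

$$\mathcal R=\{(\mu(\xi_iG))_i:\ G\in\mathcal P_L\}$$

satisfies (3), because of (4), and its support is the set of active cells. Lemma 2 gives $j=\dim\mathcal R\le L-1$.

Choose $j$ cells onto which $\mathcal R$ projects bijectively, and let $\xi'$ be their variables. Let $\Theta:\mathbb R^j\to\mathcal R$ be the inverse of this projection. Then

$$\mu\big((\xi_i-(\Theta\xi')_i)\,G\big)=0\quad\text{for every cell }i\text{ and every }G\in\mathcal P_L.$$

Replacing the factors of a monomial one at a time, we obtain $\mu(F)=\mu(F(\Theta\xi'))$ for all $F\in\mathcal P_{L+1}$.

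By (4) and the equations $\xi_i^2=\xi_i$, we may further replace $F(\Theta\xi')$ by its multilinear reduction. For $\beta\in\{0,1\}^j$, let $\chi_\beta(\xi')$ be the multilinear indicator of $\beta$, which has degree $j$. Expanding the reduction in these indicators gives

$$\mu(F)=\sum_{\beta\in\{0,1\}^j}\mu(\chi_\beta)\,F(\Theta\beta),\qquad F\in\mathcal P_{L+1}. \tag{5}$$

Apply (5) to $F=\chi_\beta Q$ with $Q\in\mathcal Q$. This polynomial has degree at most $j+2\le L+1$, so (4) yields $\mu(\chi_\beta)\,Q(\Theta\beta)=0$. Every point $\Theta\beta$ with a non-zero coefficient in (5) is therefore a word $c(z)$. Since $\mu\ne0$,

$$\mu=\sum_{z\in Z}a_z\mu_z,\qquad a_z\neq0,\qquad1\le|Z|\le2^j.$$

The strings $f(z)$, $z\in Z$, are distinct because $f$ is one-to-one. While more than one string remains, pick an output bit on which the remaining strings differ, and keep the smaller class. After at most $j$ steps a single string $f(z_0)$ is left.

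The product $F$ of the corresponding factors $\zeta_a$ or $1-\zeta_a$ is a polynomial of degree at most $j$ in the output wires. It satisfies $\mu(F)=a_{z_0}\ne0$, which contradicts $\mu\in\mathcal M_0$. ∎

### D. Method

*Proof of Proposition 1.* Draw independent polynomials $\psi_1,\dots,\psi_p$, each of the form $\sum_{i\in J}\xi_iG_i$. The set $J$ contains each cell $i$ independently with probability $\omega_i/(2kW)$. The coefficients of the polynomials $G_i\in\mathcal P_L$ are independent and uniform in $\{1,\dots,2^{7k}\}$. Define

$$\Psi\mu=(\mu(\psi_1),\dots,\mu(\psi_p)),\qquad s(z)=\Psi\mu_z.$$

*Sparsity.* An entry of $s(z)$ vanishes unless its set $J$ meets the support of $c(z)$, which happens with probability at most $1/(2k)$. The expected number of non-zero entries is thus at most $u/2$. By the Chernoff bound, their number exceeds $u$ with probability at most $e^{-u/6}$. There are at most $2^w$ inputs, and $u\ge40w$. Hence item 1 fails with probability less than $0.001$.

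*Injectivity on any $u$ coordinates.* Fix a non-zero $\mu\in\mathcal M_0$. By Lemma 3, $J$ misses its active cells with probability at most $e^{-\gamma/(2k)}=e^{-7k}$. Otherwise $\mu(\psi)$ is a non-zero linear form in the random coefficients, and it vanishes with probability at most $2^{-7k}$. Therefore

$$\Pr[\mu(\psi)=0]\le2^{-6k}. \tag{6}$$

Now fix $u$ of the $p$ polynomials and reveal them in turn. Track the subspace of $\mathcal M_0$ that annihilates those revealed so far. Call a step a *stall* if this subspace is non-zero and does not shrink. By (6), each step is a stall with conditional probability at most $2^{-6k}$.

If the final subspace is non-zero, then there were at least $u-D\ge u/2$ stalls. This has probability at most $2^u2^{-3ku}$. There are at most $2^{ku}$ choices of the $u$ polynomials. So, except with probability $2^{-u}$, any $u$ coordinates of $\Psi$ are injective on $\mathcal M_0$.

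*The subspace.* Write a rational basis of $\Psi\mathcal M_0$ as the columns of a matrix, and append columns until there are $u$. Any $u$ rows of the original matrix have full column rank. Hence every $u\times u$ minor of the extended matrix is a non-zero polynomial in the appended entries. A generic choice yields an MDS column space $\mathcal C\supset\Psi\mathcal M_0$.

*Items 2 and 3.* The values of $\mu_z$ on monomials in the output wires are known from $f(z)$. Solve a rational linear system to find some $\mu\in\mathcal M$ that takes these values on all such monomials of degree at most $L$. Then $\mu-\mu_z\in\mathcal M_0$, so $v=\Psi\mu$ lies in $s(z)+\mathcal C$.

Given $s(z)$ as well, we find $\mu-\mu_z$ as the unique element of $\mathcal M_0$ with image $v-s(z)$. This determines $\mu_z$, whose values on the input wires are the bits of $z$. All these linear systems have bit length $p^{O(1)}$, and the failure probabilities sum to less than $0.03$. ∎

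## IV. Separating MMV from SMV

### A. Paradigm

Let $V$ be the $m\times n$ Vandermonde matrix whose $i$th column is $(1,i,\dots,i^{m-1})^T$. Split the column indices into $P=\{1,\dots,p\}$ and its complement $R$. We use matrices of the form

$$A=[\,V_PT\ \ \ V_R\,],\qquad T\in\mathbb Q^{p\times p},\qquad p<m/2,\qquad p(n-p)<m^2/4. \tag{7}$$

The matrix $T$ will hide the subspace of Proposition 1. A vector with at most $m/2$ non-zero entries has enough zeros in $R$ to be found by list decoding, whatever $T$ is. Condition (1) permits much larger supports. These can cover enough of $R$ that recovery has to decode the hidden subspace.

### B. The Single-Vector Algorithm

We use the theorem of Guruswami and Sudan [24] over $\mathbb Q$, with its factorization step supplied by [25]. Given $N$ rational points in the plane with distinct abscissas and an integer $1\le h\le N$, all polynomials of degree less than $h$ that pass through more than $\sqrt{Nh}$ of the points can be listed in polynomial time.

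Put $\eta_i=\prod_{j\ne i}(i-j)^{-1}$, the product being over $1\le j\le n$. The null space of $V$ consists of the vectors $(\eta_i\phi(i))_{i=1}^n$ with $\deg\phi<n-m$.

> **Algorithm 1: SMV recovery for the matrices (7)**
>
> Input: $A$, $p$ and a rational vector $y$.
>
> 1. Compute $T$ from $A_P=V_PT$, and find any $t$ with $Vt=y$.
> 2. List all $\phi$ of degree less than $n-m$ such that $\eta_i\phi(i)=t_i$ for at least $n-p-m/2$ indices $i\in R$.
> 3. For each $\phi$, set $t'=(t_i-\eta_i\phi(i))_i$ and $x=(T^{-1}t'_P,\ t'_R)$.
> 4. Return a candidate $x$ with $|I(x)|\le m/2$, or report that there is none.

**Proposition 2.** *If $A$ has the form (7) and full spark, then Algorithm 1 recovers every rational $x$ with $|I(x)|\le m/2$ from $Ax$, in time polynomial in the bit length of its input.*

*Proof.* Full spark implies that $T$ is invertible. The vector $t-(Tx_P,x_R)$ lies in $\ker V$, so it corresponds to a polynomial $\phi$. This polynomial satisfies $\eta_i\phi(i)=t_i$ at every $i\in R$ with $x_i=0$, and hence it is on the list.

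With $N=n-p$, we have $N-m/2>0$ and

$$(N-m/2)^2-N(n-m)=m^2/4-p(n-p)>0.$$

Step 2 therefore runs in polynomial time. Every candidate has measurements $y$, and only one $m/2$-sparse vector can have them, since $\sigma(A)=m$. ∎

With this subroutine, the reduction of [1] recovers every jointly sparse set with $K\le m/2$. One may also decode a basis of the measurement span column by column, which is deterministic.

### C. Method

**Theorem 1.** *Fix a rational $\nu>1$, a number $\kappa\in(1/2,1)$ satisfying (2), and $\epsilon>0$. Given a one-to-one circuit $f$ with $w\ge4$ wires, a randomized algorithm running in time $2^{O(\log^5w)}$ produces, with probability at least $0.9$, a rational $m\times\nu m$ matrix $A$ with $m\ge w$ and a number $b=m^{O(1)}$ such that:*

1. *$A$ has full spark and the form (7), so Algorithm 1 recovers every rational $m/2$-sparse vector in polynomial time;*
2. *$f$ embeds in the task $(A,K,r,b)$ for all integers $K$ and $r$ with*

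$$K\ge\kappa m,\qquad 2K-m+1\le r\le K-\epsilon m. \tag{8}$$

*Under Assumption OW, any set that contains one such task for each $f$ is intractable.*

The lower bound on $r$ in (8) is exactly the uniqueness condition (1).

*Proof.* By (2), there is a rational $\tau$ with $1-\kappa<\tau<1/2$ and $\tau(\nu-\tau)<1/4$. Choose an integer $k\geq2$ with

$$2/k\le\min\{\tau-1+\kappa,\ \epsilon,\ \nu-1\}.$$

Take the least $u\ge40D$ for which $p=ku$, $m=p/\tau$ and $n=\nu m$ are integers. The inequalities in (7) then hold. Apply Proposition 1 to obtain $\mathcal C$ and $s(z)$.

Since $u\le m/k\le n-m$, we can fix a set $E\subset R$ of size $m-p+u$. Our choices give

$$|E|+u\le(1-\tau+2/k)m\le\kappa m,\qquad u\le\epsilon m. \tag{9}$$

For $J\subset R$ with $m-p\le|J|\le m$, define

$$\mathcal G_J=\{g\in\mathbb R^p:\ V_Pg\in\operatorname{range}V_J\}.$$

The ranges of $V_P$ and $V_J$ have dimensions $p$ and $|J|$, and together they span $\mathbb R^m$. Hence $\dim\mathcal G_J=p+|J|-m$, and in particular $\dim\mathcal G_E=u$. We choose $T$ from the rational linear space

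$$\mathcal T=\{T\in\mathbb R^{p\times p}:\ T\mathcal C\subset\mathcal G_E\}.$$

*Full spark.* Fix $S\subset P$ and $J\subset R$ with $|S|+|J|=m$. Let $\mathbb R^S$ be the subspace of $\mathbb R^p$ supported on $S$. The matrix $A_{S\cup J}$ is invertible if and only if no non-zero $x\in\mathbb R^S$ has $Tx\in\mathcal G_J$.

We have $\dim\mathcal G_J=p-|S|$. Almost every $|S|$-dimensional subspace $\mathcal Z\subset\mathbb R^p$ therefore satisfies

$$\mathcal Z\cap\mathcal G_J=\{0\},\qquad\dim(\mathcal Z\cap\mathcal G_E)=\max\{0,\,|S|+u-p\}.$$

Because $\mathcal C$ is MDS, $\dim(\mathbb R^S\cap\mathcal C)$ equals the same maximum. The pairs $(\mathbb R^S,\mathcal C)$ and $(\mathcal Z,\mathcal G_E)$ thus have equal dimensions and equal intersection dimensions. By extending bases of the two intersections, we obtain an invertible $T$ with $T\mathbb R^S=\mathcal Z$ and $T\mathcal C=\mathcal G_E$.

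This $T$ lies in $\mathcal T$ and makes $A_{S\cup J}$ invertible. So each of the at most $2^n$ maximal minors of $A$ is a non-zero polynomial on $\mathcal T$, of degree at most $m$. A generic combination of a rational basis of $\mathcal T$ gives full spark. This proves item 1.

*A hard measurement vector.* Given $f(z)$, compute $v\in s(z)+\mathcal C$ and set $y=V_PTv$. Since $T(v-s(z))\in\mathcal G_E$, there is a unique $q$ with $V_PT(v-s(z))=V_Eq$. Hence $y=A\bar x$, where $\bar x$ equals $s(z)$ on $P$, equals $q$ on $E$, and vanishes elsewhere. The entries of $\bar x$ have at most $b=m^{O(1)}$ bits, uniformly in $z$.

*Raising the rank.* Let $K$ and $r$ satisfy (8), which forces $K<m$. Fix a set $J\subset\{1,\dots,n\}$ of size $r-1$, with $J\subset E$ if $r-1\le|E|$ and $J\supset E$ otherwise. Let $X$ have as columns $\bar x$ and the unit vectors $e_j$, $j\in J$. By (8) and (9),

$$|I(X)|\le\max\{|E|,\,r-1\}+u\le K.$$

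The matrix $AX=[\,y\ \ A_J\,]$ is computable from $f(z)$.

If $y$ is not in the range of $A_J$, then $X$ has rank $r$. It is thus a signal of the task, and one query returns $\bar x$.

Otherwise, we compute $x'$ supported on $J$ with $Ax'=y$. The vector $x'-\bar x$ lies in $\ker A$ and has at most $K<m$ non-zero entries. So $x'=\bar x$, and no query is needed.

In both cases we learn $s(z)=\bar x_P$, and Proposition 1 gives $z$. ∎

The theorem also covers randomized methods. Suppose that a method recovers each signal with probability at least the reciprocal of a quasi-polynomial. A proposed preimage can be checked by evaluating $f$. We may therefore repeat the method until its failure probability is below $2^{-w}$, and then fix random bits that work for all $z$. Under Assumption OW, this excludes ReMBo with any efficient SMV subroutine, any efficient merging rule, and any quasi-polynomial number of boosting iterations.

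If $\kappa$ is close to $1/2$, then (2) forces a nearly square matrix. This restriction is needed only for full spark. Form the direct sum of $A$ with an $m$-row Vandermonde matrix of any polynomial width exceeding $m$. The result has $2m$ rows and Kruskal rank $m$. It is decodable blockwise up to half its Kruskal rank, and it retains the embeddings of item 2.

## V. Hardness Far Below the Uniqueness Bound

### A. Objective

We now drop the requirement of an SMV decoder and ask whether uniqueness alone yields efficient recovery for a fixed matrix. We also ask whether many vectors in general position can compensate for a difficult matrix, as the boosting step of [1] suggests. Under Assumption OW both answers are negative, the second for ranks as large as $K^{1-\epsilon}$.

### B. Method

**Theorem 2.** *Fix a rational $\nu>1$ and $\epsilon\in(0,1/2)$. Given a one-to-one circuit $f$ with $w\ge4$ wires, a randomized algorithm running in time $2^{O(\log^5w)}$ produces, with probability at least $0.9$, two tasks of size $2^{O(\log^5w)}$ in which $f$ embeds. Each has a full-spark matrix of some dimensions $m\times\nu m$, and has $K\le\epsilon m$. Moreover:*

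1. *in the first task, $r=1$;*
2. *in the second, $r\ge K^{1-\epsilon}$, and every queried signal has its rows in general position.*

*Proof.* Choose $k$ with $1/(k-1)\le\min\{\epsilon,\nu-1\}$. Take the least $u\ge40D$ for which $n_0=\nu m_0$ is an integer, where $m_0=(k-1)u$. Apply Proposition 1, and let $A_0$ be a rational $m_0\times p$ matrix with null space $\mathcal C$.

A non-zero vector of $\mathcal C$ has at least $p-u+1=m_0+1$ non-zero entries, so $A_0$ has full spark. Append $n_0-p\ge0$ generic columns, which preserves full spark, and pad $s(z)$ and $v$ with zeros.

The vector $y=A_0v=A_0s(z)$ is computable from $f(z)$. If $y=0$, then $s(z)=0$ and no query is needed. Otherwise $s(z)$ is a signal with $r=1$ and $K=u\le\epsilon m_0$, and recovering it gives $z$. This proves item 1.

For item 2, let $r=m_0^{\lceil1/\epsilon\rceil}$, and let $a_1,\dots,a_{n_0}$ be the columns of the extended $A_0$. For $r\times r$ matrices $B_i$, define the $rm_0\times rn_0$ matrix

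$$A=[\,a_1\otimes B_1\ \ \cdots\ \ a_{n_0}\otimes B_{n_0}\,].$$

We claim that a generic choice of the $B_i$ has three properties: $A$ has full spark, each $B_i$ is invertible, and any $r$ rows taken from the matrices $B_i^{-1}$ are independent.

For the first property, list any $rm_0$ columns of $A$ in increasing order. Each has the form $a_i\otimes g$, where $g$ is a separate vector of variables. In the $t$th column of the list, set $g$ to the unit vector indexed by $t$ modulo $r$. A block contributes at most $r$ consecutive columns to the list, so each residue class involves $m_0$ distinct vectors $a_i$. After permuting rows and columns, the submatrix is block diagonal with invertible blocks. Its determinant is therefore a non-zero polynomial.

The other two properties say that the determinants $\det B_i$, and the $r\times r$ minors of the stacked adjugates of the $B_i$, are non-zero. They hold when the $B_i^{-1}$ are consecutive row blocks of a tall Vandermonde matrix with distinct nodes. These polynomials are thus non-zero as well, and the claim follows.

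For $y\neq0$, let $X$ be the $rn_0\times r$ matrix whose $i$th block is $s_i(z)B_i^{-1}$. It has rank $r$, its rows are in general position, and $|I(X)|\le K:=ru\le\epsilon rm_0$. Since $K\le r^{1+\epsilon}$, we have $r\ge K^{1-\epsilon}$. Finally,

$$AX=\sum_is_i(z)\,a_i\otimes\mathrm{Id}_r=y\otimes\mathrm{Id}_r$$

is computable from $f(z)$, and $X$ reveals $s(z)$. ∎

## VI. Necessity of the Assumption

The preceding results cannot be derived from a weaker hypothesis.

**Theorem 3.** *For each fixed $\epsilon\in(0,1/2)$, the following are equivalent:*

1. *Assumption OW fails.*
2. *The set of all tasks is tractable.*
3. *The set of tasks with $A$ of full spark, $r=1$ and $K\le\epsilon m$ is tractable.*
4. *The set of tasks with $A$ of full spark and of the form (7), and with $K\le(1/2+\epsilon)m$, is tractable.*

*Proof.* Assume item 1 and fix a task. Build a circuit that tests whether its input is the canonical encoding of a signal $X$. If it is, the circuit outputs the bit 1 followed by $AX$. If not, it outputs the bit 0 followed by its input. Both outputs are padded to a common length. The circuit has size polynomial in the task size, and it is one-to-one by (1). An inverter of quasi-polynomial size gives the required decoder. Thus item 1 implies item 2, which implies items 3 and 4.

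Item 3 implies item 1 by Theorem 2, since a decoder can answer the query of the embedding.

Finally, assume item 4. Put $\kappa=(1+\epsilon)/2<3/4$. Since $\kappa(1-\kappa)<1/4$, some rational $\nu>1$ satisfies (2). Apply Theorem 1 with $1/8$ in place of its $\epsilon$, and take $K=\lceil\kappa m\rceil$ and $r=2K-m+1$. For all large $w$, these values satisfy (8) and $K\le(1/2+\epsilon)m$. Every one-to-one circuit therefore has an inverter of quasi-polynomial size, which is item 1. ∎

## VII. Conclusions

The reduction of [1] shows that joint recovery is no harder than single-vector recovery when $2K\le\sigma(A)$. Under Assumption OW, the constant 2 in this statement is optimal for every efficient method. There are full-spark matrices on which single vectors are recovered up to their uniqueness bound, while uniquely determined sets just beyond that bound are intractable, even at nearly full rank and with unlimited preprocessing of the matrix. This separation exists if and only if the assumption holds.

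Several limitations remain. The matrices are produced by a randomized algorithm, and we make no claim about their conditioning or about Gaussian matrices. The embedding has quasi-polynomial size, because the number of layers forces $L$ to grow with $w$, so we do not obtain the polynomial analogue of Theorem 3. The hard signals of Theorem 1 do not have their rows in general position, and Theorem 2 attains general position only at rank sublinear in $K$. We leave open whether recovery stays hard for rows in general position when the rank is a constant fraction of $K$.

## References

[1] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," arXiv:0802.1311, 2008.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, 2003.

[3] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, 2005.

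[4] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, 2006.

[5] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[6] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *Proc. ICASSP*, 1996.

[7] R. M. Roth and P. O. Vontobel, "Coding for combined block–symbol error correction," *IEEE Trans. Inf. Theory*, 2014.

[8] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071.

[9] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[10] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, 2012.

[11] E. van den Berg and M. P. Friedlander, "Joint-sparse recovery from multiple measurements," arXiv:0904.2051.

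[12] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 1995.

[13] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, 1990.

[14] I. Dumer, D. Micciancio, and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Trans. Inf. Theory*, 2003.

[15] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[16] P. Austrin and S. Khot, "A simple deterministic reduction for the gap minimum distance of code problem," *IEEE Trans. Inf. Theory*, 2014.

[17] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[18] R. E. Curto and L. A. Fialkow, "Solution of the truncated complex moment problem for flat data," *Mem. Amer. Math. Soc.*, 1996.

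[19] V. Guruswami, X. Ren, and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545, 2026.

[20] J. Grollmann and A. L. Selman, "Complexity measures for public-key cryptosystems," *SIAM J. Comput.*, 1988.

[21] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, 1980.

[22] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, 1996.

[23] A. M. Odlyzko, "On subspaces spanned by random selections of $\pm1$ vectors," *J. Combin. Theory Ser. A*, 1988.

[24] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, 1999.

[25] E. Kaltofen, "Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization," *SIAM J. Comput.*, 1985.
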